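# A SHORT PROOF THAT FEW RANDOM EXPRESSION PATTERNS IDENTIFY A BOOLEAN NETWORK OF BOUNDED INDEGREE

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17-28, 1999) proved that $O(2^{2K}(2K+\alpha)\log n)$ state transition pairs with independent, uniformly random INPUT patterns leave at most one consistent Boolean network of $n$ nodes and maximum indegree $\le K$, with probability at least $1-1/n^\alpha$. This paper gives a self-contained proof of their theorem from three elementary observations on the dimension of a vector space. It needs no lemma on how two Boolean functions can differ, and it gives $2^{K+1}$ in place of $2^{2K}$. This stronger bound already follows from work of Bshouty and Costa, whose argument is considerably simplified here. Compared with the proofs of weaker bounds, the new proof saves a lemma but is of similar length.

## 1 Introduction

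A basic question in the inference of genetic networks is how many expression patterns must be observed before the network is determined. Liang, Fuhrman and Somogyi [9] found experimentally that few state transitions suffice for Boolean networks of small indegree. Akutsu, Miyano and Kuhara [2] explained this with their main theorem (Theorem 2 of [2]). They showed that random patterns exhibit every assignment to every set of $2K$ nodes, and then applied a uniqueness criterion derived from [1].

The same question has been studied in learning theory. The counting argument known as Occam's razor [3] applies once a lower bound on the distance between two functions of $K$ inputs has been proved. Damaschke [6] characterized the sets of patterns that distinguish all such functions by the connectivity of certain bipartite graphs, and found such sets of size $O(K2^K\log n+K^22^K)$. Bshouty and Costa [4] reduced the size to $O(K2^K\log n)$ by following the number of connected components as random patterns are added. Their analysis yields the theorem of [2] with $2^{K+1}$ in place of $2^{2K}$, the best order of magnitude known to us.

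Each of these proofs first establishes a combinatorial fact about pairs of Boolean functions and then estimates a probability. The contribution of this paper is a proof without the first stage. Differences of candidate functions on two given input sets lie in a vector space of dimension at most $2^{K+1}$, and this space is unchanged when 0 and 1 are interchanged at any nodes. Nothing else about the functions is used. The proof recovers the theorem of [2], including its explicit constant, and is the simplest proof of the stronger bound that we know. We do not claim that it is shorter than the original proof of the weaker bound. Section 4 makes the comparison.

The ingredients have precedents. The idea of a potential whose expectation shrinks geometrically is taken from Bshouty and Costa [4]. Steps (1) and (2) of the proof have counterparts in the analysis of symmetric codes on erasure channels by Kudekar *et al.* [8]. Step (3) is related to uncertainty principles for transitive group actions (see Chen, Fan and Luo [5]) and to Karger's work on sampling in matroids [7]. What we have not seen elsewhere is the use of these ideas to remove the combinatorial part of the identification proof.

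## 2 Boolean Networks and Their Identification

### 2.1 Boolean Network

Let $V=\{v_1,\dots,v_n\}$ be a set of nodes. An *expression pattern* is a vector $x\in\{0,1\}^n$, and $x\oplus y$ denotes coordinatewise addition modulo 2. A *Boolean network of maximum indegree* $\le K$ is a list $F=(f_1,\dots,f_n)$ of functions $f_i:\{0,1\}^n\to\{0,1\}$, each depending on at most $K$ nodes. It sends the pattern $x$ to $F(x)=(f_1(x),\dots,f_n(x))$. As in [2], different descriptions of the same function are not distinguished.

Throughout, $n\ge2$, $1\le K\le n$ and $\alpha>0$. Neither $K$ nor $\alpha$ needs to be constant. We write $\log$ for $\log_2$.

### 2.2 Identification Problem

An *example* is a pair $(I_j,O_j)$ of patterns, called its INPUT and OUTPUT. A network $F$ is *consistent* with $m$ examples if $F(I_j)=O_j$ for $j=1,\dots,m$.

We call $I_1,\dots,I_m$ *identifying* if, for every choice of $O_1,\dots,O_m$, at most one network of maximum indegree $\le K$ is consistent with the examples. This is a property of the INPUT patterns alone. When it holds, the exhaustive search of [2] recovers any network of maximum indegree $\le K$ from its OUTPUT patterns.

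## 3 Identification from Random Patterns

### 3.1 Analysis

We first prove the main theorem.

**Theorem 1.** Let $I_1,\dots,I_m$ be independent and uniformly distributed in $\{0,1\}^n$. If
$$m\ \ge\ \ln2\cdot2^{K+1}\cdot\bigl(2+(2K+\alpha)\log n\bigr),$$
then they are identifying with probability at least $1-1/n^\alpha$.

(Proof) Fix two sets $S,T$ of $K$ nodes each. Let $H$ be the vector space of all differences $f-g$ of real functions on $\{0,1\}^n$, where $f$ depends only on $S$ and $g$ only on $T$. Its dimension $D$ satisfies $1\le D\le2^{K+1}$. Choose patterns $b_1,\dots,b_D$ such that a member of $H$ is determined by its values on them (take $D$ independent columns of the $D\times2^n$ table of values of a basis).

Let $H_t$ be the subspace of functions in $H$ that vanish on $I_1,\dots,I_t$, and let $d_t=\mathrm E[\dim H_t]$. Call a pattern $x$ *open* for $I_1,\dots,I_t$ if $h(x)\ne0$ for some $h\in H_t$.

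**(1)** *Every pattern is open with the same probability $q_t$.* For any $a$, the substitution $x\mapsto x\oplus a$ maps $H$ onto itself. So $x$ is open for $I_1,\dots,I_t$ exactly when $x\oplus a$ is open for $I_1\oplus a,\dots,I_t\oplus a$, and these two sequences have the same distribution.

**(2)** *$d_{t+1}=d_t-q_t$.* The equation $h(I_{t+1})=0$ lowers the dimension by one if $I_{t+1}$ is open, and otherwise changes nothing. As $I_{t+1}$ is independent of the earlier patterns, it is open with probability $q_t$.

**(3)** *$d_t\le Dq_t$.* A member of $H_t$ is determined by its values on the open $b_i$, because it vanishes on the others. So $\dim H_t$ is at most the number of open $b_i$, whose expectation is $Dq_t$.

By (2) and (3), $d_{t+1}\le(1-1/D)\,d_t$. Since $d_0=D$,
$$\Pr[H_m\ne\{0\}]\ \le\ d_m\ \le\ D(1-1/D)^m\ \le\ 2^{K+1}e^{-m/2^{K+1}}.$$

If two different networks are consistent with the same examples, they assign different functions $f,g$ to some node. Then $f-g$ is a nonzero member of $H_m$ for some $S,T$. Summing over $S,T$ and using $2^{K+1}\le4\,(K!)^2$, we see that this has probability at most
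$$\binom nK^2\,2^{K+1}e^{-m/2^{K+1}}\ \le\ 4n^{2K}e^{-m/2^{K+1}}\ \le\ \frac1{n^\alpha}.\qquad\square$$

The explicit condition obtained in [2] is
$$m\ >\ \ln2\cdot2^{2K}\cdot\bigl(2K+(2K+\alpha)\log n\bigr).$$
The threshold in Theorem 1 equals this one for $K=1$, and is smaller by a factor of at least $2^{K-1}$ for $K\ge2$. Theorem 1 therefore contains the main theorem of [2] at full strength.

### 3.2 Lower Bound

Next, a standard example (see [4,6]) shows that a factor of order $2^K$ is unavoidable.

**Theorem 2.** If $m$ independent, uniformly distributed patterns are identifying with probability at least $1-1/n^\alpha$, then $m\ge\alpha(2^K-1)\ln n$.

(Proof) Take the network whose functions are all 0, and form a second network by replacing one function with the AND of $v_1,\dots,v_K$. The two have the same OUTPUT patterns if no INPUT has $v_1=\dots=v_K=1$. Hence
$$n^{-\alpha}\ \ge\ (1-2^{-K})^m\ =\ \Bigl(1+\frac1{2^K-1}\Bigr)^{-m}\ \ge\ e^{-m/(2^K-1)}.$$
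Taking logarithms gives the claim. □

Thus Theorem 1 is optimal up to an absolute constant factor when $\alpha\ge K$.

## 4 Comparison with Earlier Proofs

The table lists what each proof needs before its probability estimate, with $L=(2K+\alpha)\log n$. Nothing in this section is used in Section 3.

| Proof | Lemma on Boolean functions | Number of examples |
|---|---|---|
| Akutsu, Miyano and Kuhara [2] | Seeing all assignments to all sets of $2K$ nodes forces uniqueness | $O(2^{2K}L)$ |
| Counting, in the manner of [3] | Distinct functions of $K$ inputs differ on at least a fraction $2^{-K}$ of patterns | $O(2^{2K}+2^KL)$ |
| Bshouty and Costa [4] | Damaschke's connectivity criterion [6] | $O(2^KL)$ |
| Theorem 1 | None | $O(2^KL)$ |

### 4.1 The Proof of the Same Bound

Bshouty and Costa attach a bipartite graph to each pair of input sets and each assignment to their intersection. They invoke Damaschke's criterion and compute the probability that a random edge joins two components. They then bound this probability by solving an extremal problem over the sizes of the components.

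For a fixed pair $S,T$, their potential is the sum, over these graphs, of the number of components minus one. This equals $\dim H_t$. Once it is read as a dimension, the rate of decay follows from steps (1) and (3). The graphs, the criterion, the treatment of $S\cap T$ and the extremal problem all become unnecessary.

### 4.2 The Proofs of Weaker Bounds

The lemmas in the first two rows take only a few lines to prove, and neither argument needs the notion of dimension. Against these, the present proof gains a stronger conclusion, the removal of the lemma, and a union bound over input sets only, with no enumeration of assignments or truth tables. If simplicity is measured only by length or by prerequisites, we have not improved on them.

The new proof also explains the factor $2^{2K}$ in [2]. If $H$ is enlarged to the space of *all* functions of $2K$ given nodes, then $D=2^{2K}$ and $\dim H_t$ is the number of assignments to these nodes that have not yet appeared. The bound $D(1-1/D)^m$ becomes exactly the estimate of [2] for one set of nodes. The loss comes from allowing arbitrary functions of $2K$ nodes where only differences $f-g$ occur.

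## 5 Discussions

The proof uses only the dimension of $H$ and its invariance under translation, so it is not tied to two expression levels. Suppose that nodes take values in $\{0,\dots,r-1\}$ and that INPUT patterns are again independent and uniform. Replacing $\oplus$ by addition modulo $r$, we have $D\le2r^K$, and the same steps bound the probability of failure by
$$\binom nK^2\cdot2r^K\cdot e^{-m/(2r^K)}.$$

The experiments in [2] suggested that the coefficient of $\log n$ is near $K\cdot2^K$. For fixed $\alpha$, Theorem 1 gives an upper bound of this order, but it does not determine the best constant.

Finally, like the original theorem, Theorem 1 concerns exact observations with independent, uniform INPUT patterns. It does not cover consecutive patterns along a trajectory, for which steps (1) and (2) need not hold.

## References

1. T. Akutsu, S. Kuhara, O. Maruyama and S. Miyano, Identification of gene regulatory networks by strategic gene disruptions and gene overexpressions, *Proc. 9th ACM-SIAM Symp. Discrete Algorithms*, 695 (1998).
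2. T. Akutsu, S. Miyano and S. Kuhara, Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, *Pacific Symposium on Biocomputing* **4**, 17 (1999).
3. A. Blumer, A. Ehrenfeucht, D. Haussler and M.K. Warmuth, Occam's razor, *Information Processing Letters* **24**, 377 (1987).
4. N.H. Bshouty and A. Costa, Exact learning of juntas from membership queries, arXiv:1706.06934 (2017), Section 3.
5. B. Chen, Y. Fan and G. Luo, Sharp uncertainty principle for transitive $G$-sets over arbitrary fields and finite groups, arXiv:2211.11204 (2022).
6. P. Damaschke, Adaptive versus nonadaptive attribute-efficient learning, *Machine Learning* **41**, 197 (2000).
7. D.R. Karger, Random sampling and greedy sparsification for matroid optimization problems, *Mathematical Programming* **82**, 41 (1998).
8. S. Kudekar, S. Kumar, M. Mondelli, H.D. Pfister, E. Şaşoğlu and R. Urbanke, Reed-Muller codes achieve capacity on erasure channels, arXiv:1601.04689 (2016).
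9. S. Liang, S. Fuhrman and R. Somogyi, REVEAL, a general reverse engineering algorithm for inference of genetic network architectures, *Pacific Symposium on Biocomputing* **3**, 18 (1998).
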